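# Learning on the Job: Near-Optimal Coverage of Large Language Models at a Fixed Budget with Reflection, Resetting and Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset-and-Discard (ReD) maximizes the number of verifiable problems that a large language model (LLM) solves under a shared budget. It needs to know neither the budget nor the workload, but its optimality rests on independent attempts of one model at one price. We determine what remains of this guarantee for $m$ arbitrary solvers, whose runs may reflect on past failures, differ in cost, and be paused or reset. Our benchmark is the best policy that knows the joint distribution of all solution times, adapts to the verifier's verdicts, and has budget $B$. We propose Piloted ReD, which knows nothing about the workload. With budget $(1+\varepsilon)B$, it matches the benchmark up to $m^2\,\mathrm{poly}(\ln B,1/\varepsilon)$ problems, however large the pool. The exponent of $m$ cannot be lowered, even if the budget is multiplied by an arbitrary constant. If the budget is also unknown, the guarantee holds at all budgets simultaneously with $e+\varepsilon$ in place of $1+\varepsilon$. The constant $e$ is optimal, already for one solver and a known workload. The method also competes with finite classes of routers that read the problems and the generated text.

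## 1 Introduction

When answers can be checked automatically, repeated sampling lets an LLM solve many more problems [1]. Meir et al. [2] asked how a single budget should be shared by a pool of such problems. They measured performance by **coverage@cost**, the mean number of distinct problems solved at a given total cost. Their policy, ReD, gives one attempt to each unsolved problem in every round. For independent attempts of equal cost, ReD is optimal for every difficulty distribution and at every budget (see also [3]).

Real pipelines have more choices. A failed answer can be revised or resampled, reasoning can be extended or cut short, and a problem can be passed to another model [4, 5]. Meir et al. leave the theory of reflection open, and suggest routing between models and reasoning efforts. With these choices, the best allocation depends on the workload. Recent work fits it on calibration tasks or learns it online within specific routing models [6–8]. We ask whether a policy that knows nothing can still do as well as a fully informed one, with no assumption on the solvers.

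The theory of restarts answers this only in part. The universal schedule of Luby et al. [9] needs no knowledge, but multiplies the cost by a logarithm, and by $m$ if it is applied to $m$ solvers. Schedules for a heterogeneous pool can be fitted to training instances [10, 11]. Online greedy methods approach a fraction $1-1/e$ of the best coverage, or four times the best mean solution time, with polynomial regret [12, 13]. Bandits with knapsacks [14] have square-root regret and would need an arm for every schedule. Such errors are too large for the power-law tails seen in LLM inference, where most of the budget goes to a small number of hard problems.

The closest earlier results use extra resources to reduce regret when the outcomes of all actions are revealed for free. Falck and Orton [15] obtain logarithmic regret against the best schedule by multiplying the budget by $\ln^2$ of the number of rounds. Bhaskara et al. [16] obtain bounded regret in the experts problem by playing the better of two draws. In our setting, every observation is paid for, the cost of a strategy is unknown and may be heavy-tailed, and all problems share one hard budget.

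We introduce **Piloted ReD**, which spends a small fraction of the budget on a pilot that is itself organized in rounds of resetting and discarding. We prove four results. (1) With an $\varepsilon$ fraction of extra budget, Piloted ReD matches the informed optimum up to $m^2$ times a polylogarithmic number of problems. (2) A similar guarantee holds on every fixed pool against any finite class of routers. (3) Not knowing the budget costs a factor of exactly $e$. (4) A loss of $m^{2-o(1)}$ problems is unavoidable.

Section 2 gives an example and the main idea. Section 3 defines the model and bounds the informed optimum. Section 4 presents Piloted ReD and its guarantees. Sections 5 and 6 treat unknown budgets and the dependence on $m$, and Section 7 discusses limitations. The proofs are in the Supplementary Notes.

## 2 An illustrative example

Consider one model that can either start afresh or reflect on its last answer. Half of the problems need luck: a fresh attempt succeeds with probability $1/2$, and reflection never helps. The other half need persistence: every chain of reflections succeeds at its tenth attempt, and not before.

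ReD with fresh attempts never exceeds 50% coverage. Keeping one chain per problem never exceeds 75%. A better plan makes three fresh attempts, extends one of them to a chain of ten, and then returns to fresh attempts. It solves every problem at a mean cost of about 7.6 attempts. The numbers three and ten depend on the workload, so they must be learned.

Learning usually has a square-root cost, and the following heuristic shows how we avoid it. Suppose that two plans have equal cost, and each solves a fraction of about $\Delta$ of the pool that the other misses. Choosing between them from $n$ samples can lose about $\sqrt{\Delta/n}$ of the pool. However, running the rejected plan as well, on an $\varepsilon$ fraction of the problems, gains $\varepsilon\Delta$. The net loss $\sqrt{\Delta/n}-\varepsilon\Delta$ is at most $1/(4\varepsilon n)$ for every $\Delta$. The disagreement that makes two plans hard to compare also makes them useful together.

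## 3 Mapping solution times to the optimal coverage@cost

### 3.1 Runs, workloads and policies

There are $N$ problems and $m$ *solvers*. A solver is any procedure that works on a problem until the verifier accepts an answer, such as a reflecting model or a coding agent. For each problem, solver $a$ has *runs* $r=1,2,\dots$. Run $(a,r)$ is accepted after $X_{a,r}\in\{1,2,\dots,\infty\}$ steps, where a step is one unit of cost. We regard all outputs of all runs as drawn in advance and hidden.

At each step, a *policy* chooses a problem and extends one of its runs by one step. It may start, pause and resume runs freely, and it may work on problems that are already solved. A problem is solved once any of its runs is accepted. We write $\mathrm{cov}(B)$ for the expected number of problems solved within $B$ steps.

A *workload* $\mu$ is a distribution over $m$-tuples of solution-time laws. Each problem independently draws a tuple from $\mu$. Given the tuple, its times $X_{a,r}$ are independent, and those of solver $a$ follow the $a$-th law. The laws and their dependence across solvers are arbitrary. For example, independent attempts of price $c_a$ correspond to $X_{a,r}\in\{c_a,\infty\}$. The model of [2] is the case $m=1$, $c_1=1$.

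A policy is *verdict-only* if, like ReD, it observes only which steps were accepted. We let $\mathrm{OPT}(B)$ be the supremum of $\mathrm{cov}(B)$ over verdict-only policies that know $\mu$, $N$ and $B$. Policies that read the text are treated in Section 4.2.

### 3.2 An upper bound on the informed optimum

A *router* $\rho$ is a deterministic rule for a single problem. It chooses the next run to extend from the problem statement and the outputs it has requested so far. We denote by $T_\rho$ the number of steps until its first acceptance. A *schedule* is a router that follows a fixed sequence of runs.

A *plan* $\pi=(\rho,d)$ follows $\rho$ until it succeeds or reaches the *depth* of $d\ge0$ steps. Its success probability and mean cost are

$$F(\pi)=\Pr(T_\rho\le d),\qquad G(\pi)=\mathbb E[\min(T_\rho,d)].\tag{1}$$

For a *mixed plan*, that is, a randomly chosen plan, we average both quantities. Note that $F\le G$. For problems drawn from $\mu$, we define

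$$\Phi(b)=\sup\{F(\pi):\ \pi\text{ is a mixed plan of schedules},\ G(\pi)\le b\}.\tag{2}$$

A relaxation of the kind used for budgeted bandits [14] gives (Supplementary Note 1)

$$\mathrm{OPT}(B)\le N\,\Phi(B/N).\tag{3}$$

In the model of [2], $F=\text{pass@}d$ and $G=\sum_{k<d}(1-\text{pass@}k)$, so the right-hand side interpolates their prediction for ReD on a finite pool.

## 4 A pilot lets ReD match the informed optimum

Throughout, $0<\varepsilon\le1$, $B\ge3$, and the constants in equations (4)–(6) are absolute.

### 4.1 Piloted ReD

Piloted ReD takes a finite class $\mathcal R$ of routers and has three parts (see the pseudo-code in Supplementary Note 2).

*Pilot.* All routers are run on a random sample of problems, in rounds of doubling depth. The number of problems allowed in a round is halved each time, as arms are in successive halving [17]. The most successful router of each round becomes a *guard*, and the problems it solves quickly are discarded from later rounds.

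*Selection.* Every plan is modified to spend a small fraction of its steps on the guards. The modified plans are compared in pairs on the pilot data. We select an affordable mixture that no other affordable mixture beats, known as a maximal lottery or von Neumann winner [18, 19].

*Repair.* The selected mixture is applied to the whole pool. On a small random fraction of the problems, it is followed by the affordable mixture that best covers its failures. Using a second draw to pay for estimation error is related to [15, 16].

The guards make the pilot affordable. A guarded plan works deeply only on problems that survive the guards, so only those need deep exploration. As a result, every plan is tested on a number of problems at least inversely proportional to its own mean cost, although that cost is unknown.

### 4.2 Piloted ReD competes with any class of routers

We say that $\mathcal R$ has *width* $W\ge1$ if, on any problem and for any $t\le B$, running all its routers for $t$ steps each requires at most $Wt$ distinct steps. For example, routers that only switch between one run of each solver have width $m$, however many routers there are.

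Fix any pool, together with all its hidden outputs. Evaluate equation (1) for a uniformly chosen problem of this pool. Let $\mathrm{BEST}(B)$ be the supremum of $NF(\pi)$ over mixed plans with routers in $\mathcal R$ and $NG(\pi)\le B$. This is the best coverage that these plans attain in hindsight.

We prove in Supplementary Note 3 that, *on every pool, Piloted ReD satisfies*

$$\mathrm{cov}\big((1+\varepsilon)B\big)\ \ge\ \mathrm{BEST}(B)-O\!\left(\varepsilon^{-4}\,W\ln(2|\mathcal R|)\ln^2B\right).\tag{4}$$

No statistical assumption is made on the pool. The routers may use difficulty predictors, confidence scores or error messages to choose the next run.

### 4.3 Piloted ReD matches the optimum for every workload

Up to a factor of $1+\varepsilon$ in cost, all schedules are represented by one class with $W=O(m\ln B)$ and $\ln|\mathcal R|=O(m\varepsilon^{-2}\ln^2B)$. This gives our main result, proved in Supplementary Note 4. *There is a verdict-only policy, given only $N,m,B$ and $\varepsilon$, such that for every workload*

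$$\mathrm{cov}\big((1+\varepsilon)B\big)\ \ge\ N\Phi(B/N)-D\ \ge\ \mathrm{OPT}(B)-D,\qquad D=O\!\left(\varepsilon^{-6}m^2\ln^5B\right).\tag{5}$$

The loss $D$ counts problems and does not depend on $N$. Thus, the multiplicative overhead of universal restarts becomes an additive term that is paid once for the whole pool.

Some extra budget is necessary. For $N=B$ identical problems and two solvers with independent unit-cost attempts, each step is a pull of a two-armed Bernoulli bandit. Its worst-case regret is of order $\sqrt B$ [20], so equation (5) has no analogue with a polylogarithmic loss at $\varepsilon=0$.

### 4.4 The optimal scaling law is attained

Suppose that $1-\Phi(b)\sim cb^{-\beta}$ as $b\to\infty$. In the model of [2], a pass@$k$ exponent $0<\alpha<1$ gives $\beta=\alpha/(1-\alpha)$. Put $R=cN(B/N)^{-\beta}$, and let $B/N\to\infty$ with $R/\ln^5B\to\infty$.

By equation (3), every verdict-only policy leaves on average at least $(1-o(1))R$ problems unsolved. By equation (5), applied at $B/(1+\varepsilon)$, Piloted ReD leaves at most $((1+\varepsilon)^\beta+o(1))R$ with the *same* budget $B$. It attains the optimal exponent and nearly the optimal prefactor, until only polylogarithmically many problems remain.

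## 5 Not knowing the budget costs exactly a factor of $e$

ReD can be stopped at any time. To obtain this property in general, we split the pool into groups and apply Piloted ReD to them in turn, with geometrically growing budgets. We show in Supplementary Note 4 that *one verdict-only policy, given only $N,m$ and $\varepsilon$, satisfies for every workload and all $B\ge3$*

$$\mathrm{cov}\big((e+\varepsilon)B\big)\ \ge\ \mathrm{OPT}(B)-O\!\left(\varepsilon^{-7}m^2\ln^5B\right).\tag{6}$$

The constant is optimal (Supplementary Note 5). *For every $C<e$, there are a workload with $m=1$ and constants $c,c'>0$ with the following property. For every $N$ and every policy, even one that knows the workload, some budget $B\le c'N$ has*

$$\mathrm{cov}(CB)\ \le\ \mathrm{OPT}(B)-cN.\tag{7}$$

The constant $e$ is that of randomized online bidding [21]. The proof of equation (7) embeds that problem in the solution times of a single solver, in a way that pausing and discarding cannot exploit. Hence the optimality of ReD at every budget depends on the independence of attempts. Once a run has memory, the worst-case price of an unknown budget rises from $1$ to $e$.

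## 6 The loss must be quadratic in the number of solvers

By analogy with bandits, one might expect to lose about $m$ problems. We prove in Supplementary Note 6 that the exponent in equations (5) and (6) is the correct one. *Fix $C\ge1$ and $\theta>0$. For all large $m$, there are $N$ and $B\le m^3$ such that every policy that is not told the workload has, on some workload,*

$$\mathrm{cov}(CB)\ \le\ \mathrm{OPT}(B)-m^{2-\theta}.\tag{8}$$

This holds even for solvers with fixed prices and deterministic outcomes. In the construction, one expensive solver fails only on problems that a hidden set of cheap solvers can solve. On any $m^{1-\theta}$ problems of the pool, it looks exactly like the other expensive solvers. Finding it requires testing a constant fraction of them at least that many times each.

## 7 Discussion

We extended the theory of coverage@cost to reflection, unequal costs and several models. The two forms of ignorance that ReD tolerates have different prices in this setting. Not knowing the workload costs an arbitrarily small fraction of the budget and about $m^2$ problems. Not knowing the budget costs a factor of $e$.

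These results count inference cost only, and we report no experiments. The selection step solves linear programs of size polynomial in $|\mathcal R|$ and $B$, which for equation (5) is exponential in $m$. An efficient general algorithm is not expected, since approximating the best mean solution time within a factor below four is NP-hard even when all solution times are known [13]. We have not optimized the powers of $\ln B$ and $1/\varepsilon$, and the bounds are informative only for very large pools.

Our benchmarks also have limits. A router may read the text to choose a run, but the depth at which it gives up does not depend on the text. False rejections by the verifier are absorbed in the solution times, whereas false acceptances are not covered. Removing these restrictions, and finding the exact dependence on $\ln B$, remain open.

# Supplementary Information

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables in $[0,w]$ and $\mathbb E Y\le\lambda$, then each of $\Pr(Y-\mathbb EY\ge t)$ and $\Pr(\mathbb EY-Y\ge t)$ is at most

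$$\exp\!\left(-\frac{t^2}{2w\lambda+2wt/3}\right).\tag{S1}$$

We also use a truncation bound. Replacing every depth $d$ of a mixed plan by $\min(d,h)$ does not increase $G$, and lowers $F$ by at most $G/h$. Indeed, each success that is lost had cost more than $h$.

## Supplementary Note 1: Proof of equation (3)

Fix a verdict-only policy and a budget $B$. For problem $i$, consider a second execution with the same random coins and the same other problems, but with all solution times of problem $i$ replaced by $\infty$. The steps that problem $i$ receives in this execution form a random plan $\sigma_i$, which we call its *shadow*.

The two executions agree until problem $i$ is solved. This gives three facts.

(a) The shadow is independent of problem $i$. For a fixed policy, the shadow at a smaller budget is an initial segment of the shadow at a larger one.

(b) Problem $i$ is solved if and only if its shadow solves it. It receives at least as many steps as its shadow would spend on it.

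(c) If all solution times of problem $i$ are infinite, it receives its entire shadow.

By (a) and (b), $\mathrm{cov}(B)=\sum_iF(\sigma_i)$ and $\sum_iG(\sigma_i)\le B$. The uniform mixture of the shadows is therefore feasible in equation (2) with $b=B/N$. ∎

## Supplementary Note 2: Pseudo-code of Piloted ReD

Set $\delta=1/\lceil50/\varepsilon\rceil$, $L=\ln B$, $b=B/N$, and

$$M=\left\lfloor\frac{\delta^2B}{3WL}\right\rfloor,\qquad \kappa=\frac{36L\ln(2|\mathcal R|)}{\delta},\qquad h=\left\lfloor\frac{\delta M}{16\kappa}\right\rfloor.$$

If $h=0$, the policy does nothing. Otherwise, let $k(t)$ be the least $k\ge0$ with $t\le2^k/\delta$, and let $K=k(h)$. We write $P$ for the uniform distribution on the pool.

**Pilot.** Draw problems $\omega_1,\dots,\omega_M$ independently from $P$. Let $P_n$ be the empirical distribution of the first $n$ draws. Let $A_0$ be the whole pool and $n_0=M$. For $k=0,\dots,K$:

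1. If $k\ge1$, let $n_k$ be the largest $n\le n_{k-1}$ such that at most $M/2^k$ of the first $n$ draws lie in $A_k$.
2. On each of the first $n_k$ draws that lies in $A_k$, run every router for $2^k/\delta$ steps, or until its own first acceptance.
3. If $k<K$, choose a guard $\rho_k\in\mathcal R$ that minimizes $P_{n_k}(A_k\cap\{T_{\rho}>2^k\})$. Set $A_{k+1}=A_k\cap\{T_{\rho_k}>2^k\}$.

**Guarded plans.** Write $A(t)=A_{k(t)}$ and $n(t)=n_{k(t)}$. Consider a plan $\pi=(\rho,d)$ with $d\le h$. Its guarded version follows $\rho$ for up to $d$ steps. Just before step $2^k/\delta+1$ of $\rho$, it separately runs $\rho_k$ for $2^k$ steps. It stops at the first acceptance.

The guarded plan takes step $t\le d$ of $\rho$ exactly on the set $A(t)\cap\{T_\rho>t-1\}$. It fails exactly on $E_\pi=A(d)\cap\{T_\rho>d\}$. Define

$$g(\pi)=\sum_{t=1}^dP\big(A(t)\cap\{T_\rho>t-1\}\big),\qquad f(\pi)=1-P(E_\pi),\qquad \Delta(\pi,\sigma)=P(E_\sigma\setminus E_\pi).$$

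Then $g\le G$ and $f\ge F$. Since $1+2+\dots+2^k\le2\delta\cdot2^k/\delta$, the mean cost including the guards is at most $(1+2\delta)g$.

The estimate $\hat g$ uses $P_{n(t)}$ in the $t$-th term of $g$. The estimate $\hat\Delta(\pi,\sigma)$ uses $P_{n(d)}$, where $d$ is the larger of the two depths. Both can be computed from the pilot. We extend $f,g,\hat g$ linearly, and $\Delta,\hat\Delta$ bilinearly, to mixed plans.

**Selection.** Let $\Pi$ be the polytope of mixed plans with depths at most $h$ and $\hat g\le(1+2\delta)b$. It is nonempty, since it contains the plans of depth zero. Choose $\pi_1\in\Pi$ with

$$\hat\Delta(\pi_1,\sigma)\ge\hat\Delta(\sigma,\pi_1)\qquad\text{for all }\sigma\in\Pi.\tag{S2}$$

Such a mixture exists by the minimax theorem, because the bilinear payoff $\hat\Delta(\pi,\sigma)-\hat\Delta(\sigma,\pi)$ is antisymmetric.

**Repair.** Choose $\pi_2\in\Pi$ to maximize $\hat\Delta(\pi_2,\pi_1)$. Independently for each problem of the pool, run a guarded plan drawn from $\pi_1$. If it fails, then with probability $3\delta$ run a guarded plan drawn independently from $\pi_2$. Stop if the budget is exhausted.

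## Supplementary Note 3: Proof of equation (4)

Put $D_0=\delta^{-4}W\ln(2|\mathcal R|)L^2$. If $h=0$, then $\mathrm{BEST}(B)\le B=O(D_0)$ and there is nothing to prove. Otherwise $B/h=O(D_0)$, and we show that the loss is at most $2B/h+3$.

### 3.1 Cost and accuracy of the pilot

Every depth $2^k/\delta$ in the pilot is at most $\max(1/\delta,2h)\le B$. By the definition of width, round $k$ costs at most $(M/2^k)\,W\,2^k/\delta$. There are $K+1\le3L$ rounds, so the pilot costs at most $\delta B$.

Call a set of problems *basic* if it has the form

$$\{T_{\rho'_j}>2^j\text{ for all }j<k\}\cap\{T_\rho>t\},$$

where $k\le K$, $0\le t\le h$, and the routers are arbitrary members of $\mathcal R$. This family does not depend on the sample, and it has at most $Q=B^2|\mathcal R|^{3L}$ members.

Let $\mathcal E$ be the event that

$$|P_n(Z)-P(Z)|\le\delta P(Z)+\kappa/n\tag{S3}$$

for all $1\le n\le M$ and all sets $Z$ that are basic or a difference of two basic sets. For one pair $(n,Z)$, apply (S1) with $\lambda=nP(Z)$ and $t=\delta\lambda+\kappa$. The failure probability is at most $2e^{-\delta\kappa/3}$. Therefore $\Pr(\mathcal E^c)\le4Q^2Be^{-\delta\kappa/3}\le1/B$.

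Since $\mathrm{BEST}(B)\le B$, the event $\mathcal E^c$ loses at most one problem on average. We now fix a pilot for which $\mathcal E$ holds.

### 3.2 Every plan is tested on enough problems

We claim that every plan $\pi=(\rho,d)$ with $1\le d\le h$ satisfies

$$n(d)\ge\frac{M}{16\,g(\pi)},\qquad\text{and hence}\qquad\frac{\kappa}{n(d)}\le\frac{\delta\,g(\pi)}{h}.\tag{S4}$$

Write $g=g(\pi)$. We prove $n_k\ge M/(16g)$ by induction on $k\le k(d)$. For $k=0$ this holds because $g\ge1$. If $n_k=n_{k-1}$, it follows from the induction hypothesis.

Suppose that $n_k<n_{k-1}$. Put $s=2^{k-1}$ and $Z=A_{k-1}\cap\{T_\rho>s\}$. We have $s<d$, and $A(t)\supseteq A_{k-1}$ for $t\le s$. The first $s$ terms of $g$ therefore give $P(Z)\le g/s$.

The choice of the guard $\rho_{k-1}$ gives $P_{n_{k-1}}(A_k)\le P_{n_{k-1}}(Z)$. By (S3),

$$(1-\delta)P(A_k)\le(1+\delta)\frac gs+\frac{2\kappa}{n_{k-1}}.$$

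By the maximality of $n_k$, exactly $\lfloor M/2^k\rfloor\ge M/(4s)$ of the first $n_k$ draws lie in $A_k$. Using (S3) again,

$$\frac M{4s}\le(1+\delta)\,n_kP(A_k)+\kappa\le\frac{2n_kg}{s}+4\kappa.$$

Finally, $s\le h\le M/(32\kappa)$ gives $4\kappa\le M/(8s)$. Thus $n_k\ge M/(16g)$, which proves (S4).

Combining (S3) and (S4), and using $n(t)\ge n(d)$ for $t\le d$, we obtain

$$|\hat g-g|\le2\delta g,\qquad|\hat\Delta(\pi,\sigma)-\Delta(\pi,\sigma)|\le\delta\Delta(\pi,\sigma)+\frac{\delta\,(g(\pi)+g(\sigma))}{h}.\tag{S5}$$

These bounds are trivial when the depths involved are all zero. By averaging, they also hold for mixed plans.

### 3.3 The repair pays for the selection error

By (S5), every member of $\Pi$ has $g\le(1+5\delta)b\le2b$. For pairs in $\Pi$, it follows that $|\hat\Delta-\Delta|\le\delta\Delta+\eta$, where $\eta=4\delta b/h$.

Take any mixed plan $\sigma_0$ with $G(\sigma_0)\le b$, and let $\sigma$ be its truncation at depth $h$. Then $f(\sigma)\ge F(\sigma_0)-b/h$. Also $g(\sigma)\le b$, so $\sigma\in\Pi$ by (S5).

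Put $\Delta^*=\Delta(\sigma,\pi_1)$. By (S2) and the choice of $\pi_2$, both $\hat\Delta(\pi_1,\sigma)$ and $\hat\Delta(\pi_2,\pi_1)$ are at least $\hat\Delta(\sigma,\pi_1)\ge(1-\delta)\Delta^*-\eta$. Consequently,

$$\min\{\Delta(\pi_1,\sigma),\ \Delta(\pi_2,\pi_1)\}\ge(1-2\delta)\Delta^*-2\eta.$$

We also have the identity $f(\pi_1)=f(\sigma)+\Delta(\pi_1,\sigma)-\Delta^*$. If the last phase runs to completion, it solves a uniformly chosen problem with probability

$$f(\pi_1)+3\delta\,\Delta(\pi_2,\pi_1)\ \ge\ f(\sigma)+\big[(1+3\delta)(1-2\delta)-1\big]\Delta^*-3\eta.$$

The bracket is nonnegative and $3\eta\le b/h$, so this is at least $F(\sigma_0)-2b/h$. Taking the supremum over $\sigma_0$, the number $Y$ of problems solved by the completed phase has $\mathbb EY\ge\mathrm{BEST}(B)-2B/h$.

### 3.4 The hard budget is respected

In the last phase, we charge for every step, including those already generated. The costs of the problems are independent and lie in $[0,3h]$. Their sum has mean at most

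$$(1+2\delta)(1+3\delta)(1+5\delta)B\le(1+11\delta)B\le2B.$$

By (S1) and $h\le\delta^2B/(48L)$, the sum exceeds $(1+12\delta)B$ with probability at most $e^{-\delta^2B/(13h)}\le B^{-3}$.

The variable $Y$ is a sum of independent indicators with mean at most $2B$, so $\mathbb EY^2\le5B^2$. By the Cauchy–Schwarz inequality, an overrun contributes at most $\sqrt{5/B}\le2$ to $\mathbb EY$. Without an overrun, the total cost, including the pilot, is at most $(1+13\delta)B\le(1+\varepsilon)B$. ∎

## Supplementary Note 4: Proofs of equations (5) and (6)

In this Note, $\delta=\varepsilon/10$ and $L=\ln B$.

### 4.1 Proof of equation (5)

Let $h=\lfloor\delta^2B/(6L)\rfloor$ and $B'=(1+\delta)^4B$. If $h=0$, then $N\Phi(B/N)\le B=O(L/\delta^2)$ and we are done. Assume that $h\ge1$.

A *shape* is an array $x=(x_{a,r})$ of run lengths, with sum $|x|$. A schedule is an increasing chain of shapes $x_t$ with $|x_t|=t$. Let $S(x)=\Pr(X_{a,r}>x_{a,r}\text{ for all }a,r)$. Then

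$$F=1-S(x_d),\qquad G=\sum_{t<d}S(x_t).$$

Call a shape *sorted* if $x_{a,r}$ is nonincreasing in $r$. Sorting preserves $S$, because the runs of a solver are exchangeable. It also preserves sizes and the entrywise order. We may therefore restrict equation (2) to chains of sorted shapes.

**A finite class.** Let $\Gamma$ be the set of integers $\lfloor(1+\delta)^j\rfloor$, $j\ge0$, that are at most $B$. Its size is $\gamma=O(L/\delta)$. For an integer $1\le t\le B/(1+\delta)$, the least $t^+\in\Gamma$ with $t^+\ge t$ satisfies $t^+\le(1+\delta)t$.

A sorted shape is determined by its counts $\#\{r:x_{a,r}\ge\ell\}$, $\ell\ge1$, which sum to $|x|$. Call it *coarse* if all its nonzero lengths and counts lie in $\Gamma$. For each solver, a coarse shape is a monotone staircase in $\Gamma\times\Gamma$. Hence there are at most $4^{m\gamma}$ coarse shapes.

For each chain $y_1\le\dots\le y_\gamma$ of coarse shapes, put one schedule in $\mathcal R$. It starts from zero and visits these shapes in order, completing the runs of each solver in order of increasing $r$. After $y_\gamma$, it extends run $(1,1)$ forever. Then $\ln|\mathcal R|\le m\gamma^2\ln4$.

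Every shape along such a schedule is sorted, so after $t$ steps run $(a,r)$ has length at most $t/r$. Summing over $a$ and $r\le t$ shows that $\mathcal R$ has width $m(1+\ln B')$ at budget $B'$. This harmonic bound is also the basis of [9, 11].

**Rounding.** Given a sorted shape $x$, round its nonzero lengths up to $\Gamma$, and then its nonzero counts. The second operation creates no new lengths, so the result $\bar x$ is coarse. The map is monotone, $\bar x\ge x$, and $|\bar x|\le(1+\delta)^2|x|$.

Consider a sorted plan of depth $1\le d\le h$. Replace it by the schedule of the chain $(\bar x_t)_{t\in\Gamma,\,t\le d^+}$, padded by repeating its last shape, with depth $|\bar x_{d^+}|\le(1+\delta)^3d$. If the old plan solves a problem at time $T\le d$, the new one solves it by time $|\bar x_{T^+}|\le(1+\delta)^3T$. Thus, on every problem, no success is lost and the cost grows by a factor of at most $(1+\delta)^3$. Plans of depth zero are left empty.

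**From the workload to the pool.** Take a sorted mixed plan $\sigma$ with $G(\sigma)\le B/N$ under $\mu$. Truncate it at depth $h$ and round it. The mean costs of the resulting plan on the $N$ problems are independent variables in $[0,2h]$, and their sum has mean at most $(1+\delta)^3B$. By (S1), the sum exceeds $B'$ with probability at most $e^{-\delta^2B/(6h)}\le1/B$.

When the sum is at most $B'$, the plan is feasible for $\mathrm{BEST}(B')$. Its mean coverage on any pool is at most $N\Pr(d\ge1)\le B$, so the exceptional pools contribute at most one problem. Averaging over pools and taking the supremum over $\sigma$,

$$\mathbb E\,\mathrm{BEST}(B')\ge N\Phi(B/N)-B/h-1.$$

Now apply equation (4) with budget $B'$ and accuracy $\delta$. The total budget is $(1+\delta)^5B\le(1+\varepsilon)B$, and the loss is

$$O\big(\delta^{-4}\cdot mL\cdot m\delta^{-2}L^2\cdot L^2\big)=O(\varepsilon^{-6}m^2L^5).$$

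The policy is verdict-only, because all routers in $\mathcal R$ are schedules. ∎

### 4.2 Proof of equation (6)

Let $k=\lceil1/\delta\rceil$. The claim is trivial if $N<k$ or $B<3k$. Form $k$ disjoint groups of $n=\lfloor N/k\rfloor$ problems. At stage $j=0,1,\dots$, apply the policy of equation (5) to group $j\bmod k$, with budget $B_j=3e^{j/k}$ and accuracy $\delta$. Each stage ignores the earlier ones, so equation (5) holds for it.

Given $B$, let $J$ be the least index with $B_J\ge B/k$. Then $B_J\le e^{1/k}B/k$. The stages up to $J+k-1$ cost at most

$$(1+\delta)\frac{e\,B_J}{e^{1/k}-1}\le(1+\delta)\,e^{1+\delta}B\le(e+\varepsilon)B.$$

The last $k$ of these stages treat different groups, and each has $B_j/n\ge B/N$ and $B_j\le B$. Together they solve on average at least $kn\,\Phi(B/N)-O(k\delta^{-6}m^2L^5)$ problems. Since $kn\ge N-k$, equation (3) completes the proof. ∎

## Supplementary Note 5: Proof of equation (7)

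In this Note and the next, statements and outputs are blank, so every policy is verdict-only.

### 5.1 The workload

Take a large integer $k$, and put $M=k^k$ and $\Lambda=k^M$. The indices $s,u,v$ range over $\{k,\dots,M\}$. Let $\tau_v=k^v$ and $\lambda_s=k^{M-s+1}\ln(2M)$.

A problem has type $s$ with probability $ce^{\lambda_s}$, where $c$ makes these probabilities sum to $1/k$. Otherwise, all its solution times are infinite. A run on a problem of type $s$ has

$$\Pr(X>\ell)=\exp\Big(-\lambda_s\sum_{v\ge s:\ \tau_v\le\ell}\frac{\tau_v}{v\Lambda}\Big).$$

For a shape $x$, define $y_v(x)=\tau_v\,\#\{r:x_r\ge\tau_v\}/(v\Lambda)$. The shape fails on type $s$ with probability $\exp(-\lambda_s\sum_{v\ge s}y_v(x))$. Summing a geometric series for each run gives

$$\sum_v v\,y_v(x)\le\frac{|x|}{(1-1/k)\Lambda}.\tag{S6}$$

At budget $B_s=s\Lambda N$, an informed policy can give every problem $s\Lambda/\tau_s$ runs of length $\tau_s$. This shape has $y_s=1$. Each type $u\le s$ then contributes at most $c$ to the unsolved fraction. Each type $u>s$ contributes at most $ce^{\lambda_u}\le ce^{\lambda_s/k}$. Therefore

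$$\mathrm{OPT}(B_s)\ge N/k-NMce^{\lambda_s/k}.$$

### 5.2 Constraints on a policy that is good at every budget

Suppose that a policy has $\mathrm{cov}(CB_s)>\mathrm{OPT}(B_s)-cN$ for all $s$. After $CB_s$ steps, the mean number of unsolved problems of type $s$ is then at most $N(M+1)ce^{\lambda_s/k}\le Nce^{2\lambda_s/k}$.

Let $x^{(s)}$ be the final shape of the shadow of a uniformly chosen problem at budget $CB_s$. By facts (a) and (b) of Supplementary Note 1 and Jensen's inequality, the same mean is at least

$$Nc\exp\Big(\lambda_s-\lambda_s\sum_{v\ge s}\mathbb E\,y_v(x^{(s)})\Big).$$

Hence $\sum_{v\ge s}\mathbb E\,y_v(x^{(s)})\ge1-2/k$. By fact (c), we also have $(1-1/k)N\,\mathbb E|x^{(s)}|\le CB_s$.

Define $z_{uv}=\mathbb E\,y_v(x^{(u)})-\mathbb E\,y_v(x^{(u-1)})$, with $x^{(k-1)}=0$. These numbers are nonnegative by fact (a). Using (S6), for every $s$,

$$\sum_{u\le s\le v}z_{uv}\ge1-\frac2k,\qquad\sum_{u\le s}\sum_vv\,z_{uv}\le\frac{Cs}{(1-1/k)^2}.\tag{S7}$$

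### 5.3 The constraints force the factor $e$

The inequalities (S7) are those of randomized online bidding [21]. We include a short derivation of the bound. Let $Z=\sum_{u\le M/k}\sum_vz_{uv}\,v/u$.

Multiply the first inequality by $\ln(1+1/s)$ and sum over $k\le s\le M/k$. Only terms with $u\le M/k$ and $u\le v$ appear. The coefficient of $z_{uv}$ is at most $\ln\frac{v+1}{u}\le\frac{v+1}{eu}$. The weights sum to at least $\ln(M/k^2)=(1-2/k)\ln M$. Thus

$$(1+1/k)\,Z/e\ge(1-2/k)^2\ln M.$$

Multiply the second inequality by $1/(s(s+1))$ and sum over all $s$. For $u\le M/k$, the coefficient of $vz_{uv}$ is $1/u-1/(M+1)\ge(1-1/k)/u$. Thus

$$(1-1/k)\,Z\le C(1-1/k)^{-2}\ln M.$$

Together, these give $C\ge e\,(1-2/k)^2(1-1/k)^3/(1+1/k)$. For $C<e$ and large $k$, this is a contradiction. Equation (7) follows with $c'=M\Lambda$. ∎

## Supplementary Note 6: Proof of equation (8)

We may assume that $C$ is an integer and $\theta<1$. Fix the constants $\eta=\theta/3$, $\ell=\lceil6/\eta\rceil$ and $q=16C(\ell+1)$. Set

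$$n=\left\lfloor\frac m{1+\ell q}\right\rfloor,\qquad N=\lfloor n^{2-2\eta}\rfloor,\qquad k=\lfloor n^{1-\eta}\rfloor,\qquad B=(\ell+1)nN.$$

Then $B\le m^3$. All limits below are as $m\to\infty$.

### 6.1 The workloads

There are $n$ *slow* solvers, with solution times in $\{n,\infty\}$. There are $\ell nq$ *fast* solvers, with solution times in $\{1,\infty\}$, indexed by $(j,v,s)\in[\ell]\times[n]\times[q]$. Any remaining solvers never succeed. All runs of one solver on one problem have the same solution time.

For each $j\le\ell$, a problem independently draws a uniform label $v_j\in[n]$ and a uniform subset $H_j\subset[q]$ of size $q/2$. Independently, it is *live* with probability $1/2$. No solver succeeds on a problem that is not live. On a live problem, the fast solver $(j,v,s)$ succeeds exactly when $v=v_j$ and $s\in H_j$.

In the *null* workload, each slow solver succeeds on a live problem independently with probability $1/2$.

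A *planted* workload is specified by a slow solver $u$ and a map $\phi:[\ell]\times[n]\to[q]$. It differs from the null workload only in solver $u$. This solver succeeds on a live problem exactly when the number of $j$ with $\phi(j,v_j)\in H_j$ is even.

If $u$ fails on a live problem, this number is odd, and hence nonzero. One of the $\ell n$ fast solvers $(j,v,\phi(j,v))$ then succeeds. An informed policy therefore solves every live problem within $(\ell+1)n$ steps, so $\mathrm{OPT}(B)=N/2$ for every planted workload.

Fix a policy, and let $U$ be the number of live problems left unsolved after $CB$ steps. On a planted workload, $\mathrm{OPT}(B)-\mathrm{cov}(CB)=\mathbb EU$.

### 6.2 Many problems remain under the null workload

By fact (c) of Supplementary Note 1, the shadow of a uniformly chosen problem has mean size at most $2CB/N=qn/8$. With probability at least $1/2$, its size is at most $qn/4$. Fix such a shadow.

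It completes a run of at most $q/4$ slow solvers. They all fail on a live problem with probability at least $2^{-q/4}$.

For each $j$, there are at least $n/2$ labels $v$ for which it tries at most $q/2$ of the solvers $(j,v,s)$. For such a label, $H_j$ avoids all the tried values with probability at least $2^{-q}$.

These events are independent across $j$, and independent of the slow solvers. By facts (a) and (b),

$$\mathbb E_{\rm null}\,U\ge cN,\qquad c=2^{-2-q/4-(q+1)\ell}.\tag{S8}$$

### 6.3 The planted solver is hidden

We use the construction of limited independence from expanding graphs [22]. Call the labels of the pool *good* if every nonempty set of at most $k$ problems contains a pair $(j,v_j)$ that belongs to exactly one of its members.

Suppose that a set of $s\le k$ problems violates this condition. Then, for each $j$, at least $s/2$ of its labels repeat an earlier one. For one $j$, this has probability at most $2^s(s/n)^{s/2}\le(4k/n)^{s/2}$. The labels therefore fail to be good with probability at most

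$$\sum_{s\ge1}\big(N(4k/n)^{\ell/2}\big)^s\le\sum_{s\ge1}(2^\ell/n)^s=o(1).$$

Now draw $u$ and $\phi$ uniformly. Under the null workload, draw $u$ in the same way, although it has no effect. Condition on $u$, the labels, the sets $H_j$, which problems are live, the outcomes of the other slow solvers, and the coins of the policy. These data have the same law in both cases and are independent of $\phi$. Only the outcomes of solver $u$ on the live problems remain random. Under the null workload, they are independent fair bits.

In the planted case, suppose that the labels are good. Consider the sum modulo two of any nonempty set of at most $k$ of these bits. It contains a term $\mathbb I\{\phi(j,v_j)\in H_j\}$ whose coordinate of $\phi$ appears in no other term. That term is a fair bit independent of the rest, so the sum is fair. It follows by Fourier inversion that any $k$ of the bits are independent and fair.

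The policy reads one of these bits only by extending a run of $u$ to length $n$. For good labels, every execution that reads at most $k$ bits therefore has the same probability in both cases.

At most $CB/n$ slow runs are completed in total. Under the null workload, the execution is independent of $u$, so it reads at most $CB/n^2$ bits on average. By Markov's inequality, it reads more than $k$ bits with probability $O(N/(nk))=O(n^{-\eta})$.

The laws of $U$ in the two cases are thus within $o(1)$ in total variation. Since $0\le U\le N$, (S8) shows that some planted workload has

$$\mathrm{OPT}(B)-\mathrm{cov}(CB)=\mathbb EU\ge(c-o(1))N\ge m^{2-\theta}$$

for all large $m$. ∎
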